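# Self-Tuning Regulation with Logarithmic Regret under Saturated Output Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saturating sensor hides past outputs from the controller and makes the quality of future measurements depend on the present input. We study minimum variance regulation of an unknown, stable, minimum phase ARX plant observed through such a sensor. Regret is measured against the best nonlinear controller that knows the parameters. We show that a certainty equivalence controller, with no probing signal, identifies all parameters at the parametric rate and attains the optimal average cost almost surely. Its regret is $O(\sqrt n)$ uniformly in the parameter and $O(\log n)$ for almost every parameter. If the optimal policy is nondegenerate, the estimates attain the Cramér–Rao bound in closed loop. For almost every such parameter the regret is $\kappa\log n+o(\log n)$, where $\kappa$ is determined by that bound, and no controller with bounded inputs improves on $\kappa$ outside a null set.

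**Keywords.** self-tuning regulator, saturated observations, dual control, logarithmic regret, Cramér–Rao bound

**MSC codes.** 93C40, 93E20, 93E12, 93E35

## 1. Introduction

### 1.1. Background

Physical sensors have a finite range, and a regulated output will occasionally leave it. Identification from such data has been studied extensively, for binary sensors [21, 27], saturated sensors [23] and censored autoregressions [16, 22]. Zhang and Guo [24] gave a recursive estimator that attains the Cramér–Rao (C-R) bound under saturation without independent or periodic regressors. They were motivated by feedback systems, and they left the combination of learning and feedback control as an open problem. Their theorem requires measured regressors, sufficient excitation and an asymptotically deterministic information matrix. None of these is automatic in a closed loop.

With an exact sensor, the basic problem of this kind is the self-tuning regulator of Åström and Wittenmark [1]. The stability and optimality of least squares regulators were proved in [9]. Lai [11] and Lai and Wei [12] found the best possible regret, a constant times $\log n$, and Guo [8] established logarithm laws for least squares regulators.

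Much less is known for nonlinear sensors. The adaptive controllers of [13, 26, 27] use measured regressors. Zhang and Guo [25] allow hidden regressors and a binary sensor, and they obtain tracking regret $O(n^{1/2+\epsilon})$ for stable minimum phase plants. In their model the noise enters only the measurement, so a controller that knows the parameters tracks exactly without feedback.

When noise drives the plant, feedback is needed, and the input has a dual effect [2, 6]. It moves the output, and it also changes the chance that the output can be seen. The classical law, which places the predicted output at the set point, can then have linear regret even with the true parameters and the exact nonlinear filter (Section 5). The optimal controller solves a partially observed, generally nonconvex problem, and nothing guarantees that it depends continuously on the parameters. To our knowledge, no adaptive controller has been shown to attain the optimal cost in this setting, at any rate.

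### 1.2. Contributions

We construct such a controller and determine its regret. There are three main points.

First, saturation makes the closed loop identifiable. With an exact sensor, regulation to zero leaves a direction of the parameter undetermined [3]. With saturation, the law of the outputs that follow an overshoot determines the autoregressive coefficients under any bounded feedback. No probing or excitation assumption is needed.

Second, logarithmic regret does not require regularity of the optimal controller. We show that the optimal *cost* is semiconcave in the parameter, and that its second differences control the loss of certainty equivalence. Alexandrov's theorem then gives regret $O(\log n)$ for almost every plant.

Third, when the optimal policy is nondegenerate, we prove C-R efficiency in closed loop, an exact logarithm law and a matching lower bound.

Several ideas come from earlier work. Censored autoregressions renew after a run of uncensored values [22]. Certainty equivalence with likelihood estimates goes back to Mandl [14], and logarithmic lower bounds for controlled Markov chains appear in [7]. A quadratic loss of certainty equivalence is proved for fully observed linear-quadratic and linear-convex problems in [15, 18], and [18] combines it with self-excitation. Constants of the form "curvature times inverse information" appear in [11, 20]. Lower bounds valid for almost every parameter are due to Le Cam (see [19]) and Rissanen [17].

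Section 2 states the problem. Section 3 gives the algorithm and the theorems, and Section 4 proves them. Section 5 contains an example, Section 6 concludes, and the appendix holds the technical proofs.

## 2. Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and $I_d$ for the identity matrix. Consider

$$
\begin{aligned}
y_{k+1}&=\sum_{i=1}^p a_iy_{k+1-i}+\sum_{j=1}^q b_ju_{k+1-j}+v_{k+1},\\
s_{k+1}&=\min\{\max\{y_{k+1},l\},r\},\qquad k\ge0,
\end{aligned}\tag{2.1}
$$

with $y_k=s_k=u_{k-1}=0$ for $k\le0$. The unknown parameter is $\theta=(a,b)\in\mathbb R^d$, where $d=p+q$. Let $\mathcal F_k=\sigma(v_1,\dots,v_k)$ and $\mathcal G_k=\sigma(s_1,\dots,s_k)$. A *controller* is a sequence of Borel functions $u_k=u_k(s_1,\dots,s_k)$. It is *bounded* if these functions have a common bound.

**Assumption 2.1.** The parameter lies in a known compact set $\Theta$. At every point of $\Theta$ we have $a_p\neq0$, and the polynomials
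$$A(z)=1-\sum_{i=1}^pa_iz^i,\qquad B(z)=\sum_{j=1}^qb_jz^{j-1}$$
are stable, that is, nonzero for $|z|\le1$.

**Assumption 2.2.** The thresholds are known, and $-\infty<l<r<\infty$.

**Assumption 2.3.** The $v_k$ are independent centered Gaussian variables with a known common variance. By rescaling, we take it to be $1$.

Fix a set point $y^*\in\mathbb R$. The optimal cost and the regret of a controller are

$$
W_n(\theta)=\inf\mathbb E_\theta\sum_{k=1}^n(y_k-y^*)^2,\qquad
R_n(\theta)=\mathbb E_\theta\sum_{k=1}^n(y_k-y^*)^2-W_n(\theta).
$$

The infimum is over all controllers, bounded or not, and they may depend on $\theta$ and $n$.

**Remark 2.4.** Model (2.1) is that of [24] with past outputs in the regressor, which is therefore partly hidden. The compact set and Gaussian noise are as in [24], and the stability of $A$ and $B$ is as in [25]. The sign of $b_1$ need not be known. The range $(l,r)$ may be arbitrarily narrow and need not contain $y^*$.

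Throughout, $\mathcal O\supset\Theta$ is a fixed bounded open set whose closure also satisfies Assumption 2.1.

## 3. Main results

### 3.1. Renewal structure and optimal cost

Define the *overshoot* $e_k=y_k-s_k$ and the vectors
$$\mathbf e_k=(e_k,\dots,e_{k-p+1})^\top,\qquad \varphi_k=(s_k,\dots,s_{k-p+1},u_k,\dots,u_{k-q+1})^\top .$$
Then $\varphi_k$ is observed, and

$$y_{k+1}=a^\top\mathbf e_k+\nu_k+v_{k+1},\qquad \nu_k=\theta^\top\varphi_k.\tag{3.1}$$

We call $\nu_k$ the *action*. Since $b_1\ne0$, choosing inputs is equivalent to choosing actions when $\theta$ is known.

The *renewal times* are $T_0=0$ and $T_i=\min\{k>T_{i-1}:\mathbf e_k=0\}$. They are observable, because almost surely $e_k\neq0$ exactly when $k\ge1$ and $s_k\in\{l,r\}$. The period from $T_{i-1}$ to $T_i$ is the $i$th *cycle*. Within a cycle we count time from its start and write $\tau$ for its length.

The *record* of a cycle is $\omega=(s_1,\dots,s_\tau)$. A *prefix* is a proper initial segment of a record, possibly empty. Let $\mathfrak m$ be Lebesgue measure on $(l,r)$ plus unit masses at $l$ and $r$. Densities of records and prefixes refer to products of $\mathfrak m$.

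A *policy* $\pi$ is a bounded Borel function on prefixes. It prescribes the actions $\nu_k=\pi(s_1,\dots,s_k)$ of one cycle. Put

$$J(a,\pi)=\frac{\mathbb E\sum_{k=1}^\tau(y_k-y^*)^2}{\mathbb E\tau},\qquad J^*(\theta)=J^*(a)=\inf_\pi J(a,\pi).$$

**Theorem 3.1.** Under Assumptions 2.1–2.3 there are constants $C$ and $D$ such that, for all $\theta\in\mathcal O$ and all $n$,
$$J^*(a)=\inf_{\|\pi\|_\infty\le D}J(a,\pi),\qquad |W_n(\theta)-nJ^*(a)|\le C .$$

### 3.2. The adaptive controller

A *rule* $\Phi$ is a bounded Borel map from prefixes to $\mathbb R^d$. Let $\mathcal H_i$ be the $\sigma$-algebra of the first $i-1$ records. Under a bounded controller, the vectors $\varphi_k$ of cycle $i$ are given by an $\mathcal H_i$-measurable rule $\Phi_i$. The actions are then given by the policy $\theta^\top\Phi_i$.

Under a rule $\Phi$, a record or prefix of length $t$ has density

$$
f(\omega;\theta,\Phi)=(2\pi)^{-t/2}\int\exp(-U)\,de,\qquad
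U=\frac12\sum_{k=1}^t\big(s_k+e_k-a^\top\mathbf e_{k-1}-\theta^\top\varphi_{k-1}\big)^2.\tag{3.2}
$$

The integral is over $e_k>0$ when $s_k=r$ and over $e_k<0$ when $s_k=l$. All other $e_k$ are zero. The log-likelihood of the first $N$ records is
$$\ell_N(\vartheta)=\sum_{i\le N}\log f(\omega_i;\vartheta,\Phi_i).$$

> **Algorithm 1.** Epoch $j=1,2,\dots$ consists of $jd$ cycles, so $N_j=dj(j-1)/2$ cycles precede it.
>
> **Step 1.** At the start of epoch $j$, let $\hat\theta_j=(\hat a_j,\hat b_j)$ maximize $\ell_{N_j}$ over $\Theta$. The initial value $\hat\theta_1\in\Theta$ is arbitrary.
>
> **Step 2.** Choose a policy $\hat\pi_j$ with $\|\hat\pi_j\|_\infty\le D$ and $J(\hat a_j,\hat\pi_j)\le J^*(\hat a_j)+j^{-4}$.
>
> **Step 3.** At each time $k$ of the epoch, with $T\le k$ the latest renewal time, solve
> $$\hat\theta_j^\top\varphi_k=\hat\pi_j(s_{T+1},\dots,s_k)$$
> for $u_k$.

The choices can be made measurably. The likelihood is continuous on the compact set $\Theta$. The functions $J(\cdot,\pi)$ are continuous by Lemma 4.2, so by separability a fixed countable list of policies suffices in Step 2.

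### 3.3. Convergence analysis

Assumptions 2.1–2.3 are in force in all the statements below.

**Theorem 3.2.** Algorithm 1 is a bounded controller. For every $m\ge1$ and $j\ge2$,
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta_j-\theta\|^m\le C_mN_j^{-m/2}.$$
In particular, $\hat\theta_j\to\theta$ almost surely.

Call $\theta$ *smooth* if $J^*$ has a second-order Taylor expansion at $\theta$.

**Theorem 3.3.** Under Algorithm 1 the following hold.

1. For every $\theta\in\Theta$, $\ \frac1n\sum_{k=1}^n(y_k-y^*)^2\to J^*(\theta)$ almost surely.
2. $\sup_{\theta\in\Theta}R_n(\theta)=O(\sqrt n)$.
3. Lebesgue almost every $\theta\in\Theta$ is smooth, and at every smooth $\theta$,
$$R_n(\theta)=O(\log n).$$

No uniqueness or continuity of the optimal policy is assumed here.

### 3.4. Efficiency analysis

Policies or rules *converge in measure* if they do so on the prefixes of each fixed length.

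**Definition 3.4.** The parameter $\theta$ is *nondegenerate* if there is a policy $\pi^*$ such that every uniformly bounded sequence $\pi_n$ with $J(a,\pi_n)\to J^*(a)$ converges in measure to $\pi^*$.

This says that the optimal policy is unique and that nearly optimal policies are close to it.

Define the excess cost and the Fisher information of one cycle by

$$
X(\vartheta,\Phi)=\mathbb E_\vartheta\sum_{k=1}^\tau\big[(y_k-y^*)^2-J^*(\vartheta)\big]\ge0,\qquad
F(\Phi)=\mathbb E_\theta\big[\nabla\log f\,\nabla\log f^\top\big].
$$

At a smooth $\theta$, the function $X(\cdot,\Phi)$ has a second-order expansion (Lemma 4.4). Denote its Hessian by $H(\Phi)$.

Let $\chi=(s_0,\dots,s_{1-p},u_{-1},\dots,u_{1-q})$ be the data at the start of a cycle. Solving $\theta^\top\varphi_k=\pi(s_1,\dots,s_k)$ for the inputs defines a rule $\Phi[\chi,\pi]$. If $\pi^*$ is used in every cycle, the records are independent and identically distributed. Since $B$ is stable, $\chi$ then forgets its initial value geometrically and has a unique stationary law, with bounded support. Let $\bar F$ and $\bar H$ be the means of $F(\Phi[\chi,\pi^*])$ and $H(\Phi[\chi,\pi^*])$ under this law.

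**Theorem 3.5.** Let $\theta$ be a nondegenerate interior point of $\Theta$, and use Algorithm 1. Let $\Delta_j$ be the Fisher information of the first $N_j$ records. Then $\bar F>0$, and

$$
\Delta_j^{1/2}(\hat\theta_j-\theta)\xrightarrow{d}N(0,I_d),\qquad
\Delta_j^{1/2}\,\mathbb E\big[(\hat\theta_j-\theta)(\hat\theta_j-\theta)^\top\big]\Delta_j^{1/2}\to I_d .
$$

If $\theta$ is also smooth, then

$$\lim_{n\to\infty}\frac{R_n(\theta)}{\log n}=\kappa(\theta):=\frac12\operatorname{tr}\big(\bar H\bar F^{-1}\big).$$

**Theorem 3.6.** Fix any bounded controller that does not depend on $\theta$. For almost every nondegenerate interior point $\theta$ of $\Theta$,
$$\limsup_{n\to\infty}\frac{R_n(\theta)}{\log n}\ge\kappa(\theta).$$

A null set must be excluded, since a controller tuned to one parameter has bounded regret there. The next result verifies nondegeneracy on an open set, for every order and every sensor range. It also shows that the order $\log n$ in Theorem 3.3 cannot be improved in general by bounded controllers.

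**Proposition 3.7.** There is $\alpha_0=\alpha_0(p,l,r,y^*)>0$ such that every interior point of $\Theta$ with $\|a\|\le\alpha_0$ is nondegenerate. If it is also smooth, then $\kappa(\theta)>0$.

## 4. Proofs of the main results

The constants $C,c>0$ and $\lambda\in(0,1)$ may change from line to line. They may depend on $\mathcal O,l,r,y^*$ and on the bound for the policies or rules under discussion. Estimates that concern only (3.1) are uniform for $a$ in any compact set on which $A$ is stable.

Put $\hat{\mathbf e}_k=\mathbb E[\mathbf e_k\mid\mathcal G_k]$, and let $\mu_k=a^\top\hat{\mathbf e}_k+\nu_k$ be the predicted output. The first two lemmas are proved in the appendix.

**Lemma 4.1.** For any controller and any history:

1. $\mathbb E[\|\mathbf e_k-\hat{\mathbf e}_k\|^m\mid\mathcal G_k]\le C_m$ for every $m\ge1$.
2. If $|\mu_k|\le\Gamma$, the conditional density of $s_{k+1}$ given $\mathcal G_k$ is at least $c_\Gamma$.
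3. If $|\mu_i|\le\Gamma$ for all $i<k$, then $\|\hat{\mathbf e}_k\|\le C_\Gamma$.

Let $g$ be the integral (3.2) with the extra factor $\sum_{k\le t}(s_k+e_k-y^*)^2$. Gradients below are taken in the parameter.

**Lemma 4.2.** For uniformly bounded rules and parameters in $\mathcal O$, we have $\mathbb P(\tau>t)\le C\lambda^t$. For a record or prefix $\omega$ of length $t$,

$$|\log f|\le Ct,\qquad \mathbb E\Big[\Big(\sum_{k\le t}e_k^2\Big)^m\,\Big|\,\omega\Big]\le C_mt^m\quad(m\ge1),$$
$$\|\nabla^mf\|\le Ct^mf,\qquad\|\nabla^mg\|\le Ct^{m+1}f\quad(0\le m\le3).$$

The same bounds hold when the actions come from a fixed policy.

Summing over the length of the record gives two consequences. The mean cost $\int g$ and mean length $\int\tau f$ of a cycle have three uniformly bounded derivatives. Also, by dominated convergence, these means, their derivatives and $F(\Phi)$ are continuous under convergence in measure of uniformly bounded rules or policies.

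Now consider any controller with bounded actions, and let $\pi_i$ be its policy in cycle $i$. For $J$ in a bounded interval,

$$
\mathbb E\sum_{k=1}^n\big[(y_k-y^*)^2-J\big]
=\mathbb E\sum_{i:\,T_{i-1}<n}\big(J(a,\pi_i)-J\big)\,\mathbb E[T_i-T_{i-1}\mid\mathcal H_i]+O(1).\tag{4.1}
$$

Indeed, $\{T_{i-1}<n\}\in\mathcal H_i$. The part of the last cycle beyond time $n$ contributes at most $\sum_{k<n}\sum_{t>n-k}Ct\lambda^t\le C$.

**Proof of Theorem 3.1.** Let $\xi_k=a^\top\mathbf e_k+\nu_k-y^*$, so that $\mathbb E[(y_{k+1}-y^*)^2\mid\mathcal F_k]=1+\xi_k^2$. By Lemma 4.1(1),
$$(\mu_k-y^*)^2\le\mathbb E[\xi_k^2\mid\mathcal G_k]\le(\mu_k-y^*)^2+C\|a\|^2 .$$

Call the choice $\mu_k=y^*$ the *myopic law*. Started at a time $T$ after any history, it reaches the next renewal time $T'>T$ in bounded mean time, by Lemma 4.1(2). Hence, under this law,

$$\mathbb E\Big[\sum_{T\le k<T'}\xi_k^2\,\Big|\,\mathcal G_T\Big]\le C_0\|a\|^2.\tag{4.2}$$

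Call a controller *tame* if $(\mu_k-y^*)^2\le3C_0\|a\|^2$ for all $k$. By Lemma 4.1(3), a tame controller satisfies

$$|\nu_k-y^*|\le C_1\|a\|.\tag{4.3}$$

Take $D=|y^*|+C_1\sup_{\mathcal O}\|a\|$.

We show by induction on $n$ that the infimum
$$V_n:=W_n-n=\inf\mathbb E\sum_{k<n}\xi_k^2$$
may be restricted to tame controllers. Take any controller, and let $T<n$ be the first time at which tameness fails, if there is one. Given $\mathcal F_{T+1}$, the overshoots up to time $T+1$ are constants and can be absorbed into the later actions in (3.1). The cost from time $T$ on therefore has $\mathcal G_T$-conditional mean at least $3C_0\|a\|^2+V_{n-T-1}$.

Modify the controller as follows. Use the myopic law from $T$ until $T'$, and then a tame $\epsilon$-optimal controller for the remaining horizon. The result is tame. Since $V_n$ is nondecreasing, its conditional cost from $T$ on is at most $C_0\|a\|^2+V_{n-T-1}+\epsilon$. This completes the induction.

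For $D'\ge D$, let $J_{D'}$ be the infimum of $J(a,\pi)$ over $\|\pi\|_\infty\le D'$. Applying (4.1) to tame controllers gives $W_n\ge nJ_{D'}-C$. Applying it to repetitions of nearly optimal policies gives $W_n\le nJ_{D'}+C$. Thus $J_{D'}=\lim W_n/n$ for every $D'\ge D$, and both assertions follow. ∎

For a bounded controller put $X_i=X(\theta,\Phi_i)\in[0,C]$. At most $n$ cycles start before time $n$. By the exponential tail in Lemma 4.2, at least $cn$ do so, except with exponentially small probability. Hence (4.1) and Theorem 3.1 give

$$\sum_{i\le cn}\mathbb EX_i-C\le R_n(\theta)\le\sum_{i\le n}\mathbb EX_i+C.\tag{4.4}$$

We next check that Algorithm 1 is bounded. In epoch $j$ its inputs solve $\hat B(z)u_k=O(1)$, where $z$ is the backward shift and $\hat B$ belongs to a compact family of stable polynomials. Let $M_j$ be the norm of the last $q-1$ inputs before the epoch. The inputs during the epoch are at most $C(1+M_j)$, and $M_{j+1}\le C\lambda^jM_j+C$. So the $M_j$, and all the inputs, are bounded by a constant.

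The next lemma shows that the loop excites itself.

**Lemma 4.3.** Consider $d$ consecutive cycles in one epoch of Algorithm 1, conditionally on all earlier records. For $\theta,\theta'\in\Theta$, the Kullback–Leibler divergence $K(\theta,\theta')$ between the laws of these $d$ records satisfies
$$K(\theta,\theta')\ge c\|\theta'-\theta\|^2 .$$

**Proof.** Write $\epsilon^2=K(\theta,\theta')$, and use primes for quantities computed at $\theta'$. The divergence dominates the squared Hellinger distance. Densities of records of bounded length are bounded below. On such records, the divergence therefore dominates a constant times the squared $L^2$ norm of $\log f'-\log f$.

*Step 1: the coefficients $a$.* In the first cycle, consider the records with $s_1=r$ and $s_2,\dots,s_{p+1}\in(l,r)$. Put
$$\eta_i=s_{i+1}-\nu_i\quad(0\le i\le p),\qquad\rho=(1+\|a\|^2)^{1/2},\qquad\alpha=a/\rho .$$
Integrating over the single overshoot in (3.2) gives $\log f=\text{const}-Q+\psi(Z)$, where

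$$
Q=\frac12\sum_{i=0}^p\eta_i^2+\log\rho,\qquad
Z=\frac{\eta_0}\rho-\sum_{i=1}^p\alpha_i\eta_i,\qquad
\psi(x)=\log\int_0^\infty\exp(-xt-t^2/2)\,dt .
$$

As functions of $s_{p+1}$, the quantities $Q'-Q$, $Z$ and $Z'$ are affine with bounded coefficients. The slopes of $Z$ and $Z'$ are bounded away from zero, because $a_p\ne0$ on $\Theta$. Apply Lemma A.3 in this variable and integrate over the others. In $L^2((l,r)^p)$ this gives
$$\|Q'-Q\|+\|Z'-Z\|\le C\epsilon .$$

Let $\delta_i=\eta_i'-\eta_i$, which depends only on $s_1,\dots,s_i$. Then
$$Q'-Q=\frac12\sum_{i=0}^p\delta_i(\eta_i+\eta_i')+\log(\rho'/\rho).$$
If a function is affine in one variable, its $L^2$ norm controls that of its slope. The slope in $s_{p+1}$ is $\delta_p$, so $\|\delta_p\|\le C\epsilon$. Remove the term $i=p$, whose norm is at most $C\epsilon$. What remains is affine in $s_p$ with slope $\delta_{p-1}$. Continuing, we get $\|\delta_i\|\le C\epsilon$ for $1\le i\le p$.

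The bound on $Z'-Z$ now shows that $\text{const}+\sum_{i=1}^p(\alpha_i'-\alpha_i)\eta_i$ has norm at most $C\epsilon$. The same removal argument gives $\|\alpha'-\alpha\|\le C\epsilon$. Since $a=\alpha(1-\|\alpha\|^2)^{-1/2}$, we conclude that $\|a'-a\|\le C\epsilon$.

*Step 2: the coefficients $b$.* Consider the event that the first $d-1$ cycles have length one. On it, $(s_1,\dots,s_{d-1})\in(l,r)^{d-1}$ has density at least $c$. For a last cycle of length one, $\log f'-\log f$ is affine in the observation, with slope $(\theta'-\theta)^\top\varphi_{d-1}$. Let $w(z)=B'(z)-B(z)$. The chain rule for divergences and Step 1 give

$$\int_{(l,r)^{d-1}}\big(w(z)u_{d-1}\big)^2\,ds\le C\epsilon^2.\tag{4.5}$$

Let $\hat B$ be the input polynomial of the current estimate. Let $\hat a(z)=\sum_i\hat a_iz^{i-1}\not\equiv0$ be formed from its autoregressive coefficients. On our event,
$$\hat B(z)u_k=\hat\pi(\emptyset)-\hat a(z)s_k,\qquad0\le k\le d-1 .$$
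So $w(z)u_{d-1}$ is affine in $(s_{d-1},\dots,s_1)$, and its coefficients are the first $d-1$ Taylor coefficients of $-w\hat a/\hat B$. Since $\deg(w\hat a)\le d-2$, they all vanish only if $w=0$. By compactness of $\Theta$, the left side of (4.5) is at least $c\|b'-b\|^2$. ∎

**Proof of Theorem 3.2.** Boundedness was shown above. Split the first $N_j$ cycles into blocks of $d$, each contained in one epoch. Let $\mathcal M(\vartheta)$ be the sum of the block log-likelihoods, each centered by its conditional mean under $\theta$ given the earlier blocks.

By Lemma 4.2 and Burkholder's inequality [10], $\mathcal M(\vartheta)$ and its first two derivatives have $L^m$ norms at most $C_mN_j^{1/2}$, uniformly on $\mathcal O$. Multiply $\mathcal M$ by a smooth cutoff that equals one on $\Theta$ and is supported in $\mathcal O$. The Sobolev embedding $W^{2,m}\subset C^1$ for $m>d$ shows that the Lipschitz constant $\Lambda$ of $\mathcal M$ on $\Theta$ satisfies $\mathbb E\Lambda^m\le C_mN_j^{m/2}$.

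Since $\ell_{N_j}(\hat\theta_j)\ge\ell_{N_j}(\theta)$, Lemma 4.3 yields
$$cN_j\|\hat\theta_j-\theta\|^2\le\mathcal M(\hat\theta_j)-\mathcal M(\theta)\le\Lambda\|\hat\theta_j-\theta\| .$$
This proves the moment bound. Almost sure convergence follows from the Borel–Cantelli lemma. ∎

We now bound the loss caused by a parameter error.

**Lemma 4.4.** The following hold uniformly over uniformly bounded rules.

1. $X(\cdot,\Phi)$ is Lipschitz on $\Theta$, and almost every $\theta\in\mathcal O$ is smooth.
2. At a smooth $\theta$ there are $G(\Phi)$ and $H(\Phi)$, with $H$ bounded and continuous under convergence in measure, such that
$$X(\theta+h,\Phi)=X(\theta,\Phi)+G(\Phi)^\top h+\tfrac12h^\top H(\Phi)h+o(\|h\|^2).\tag{4.6}$$
3. At a smooth $\theta\in\Theta$ there is a bounded function $\varpi$, with $\varpi(0+)=0$, for which the following holds. If $\theta+h\in\Theta$ and $X(\theta+h,\Phi)\le\epsilon$, then for all $\beta\in(0,1]$,
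$$\big|X(\theta,\Phi)-\tfrac12h^\top H(\Phi)h\big|\le C_\theta\Big(\beta\|h\|^2+\frac{\epsilon+\|h\|^2\varpi(\|h\|)}{\beta}\Big).\tag{4.7}$$

**Proof.** By Lemma 4.2 and $\mathbb E\tau\ge1$, the functions $J(\cdot,\pi)$ with $\|\pi\|_\infty\le D$ have uniformly bounded first and second derivatives. By Theorem 3.1 their infimum is $J^*$. On each ball in $\mathcal O$, therefore, $J^*$ is Lipschitz and $J^*(\vartheta)-C\|\vartheta\|^2$ is concave. Lemma A.2 shows that almost every point is smooth. Since
$$X=\int g-J^*\int\tau f,$$
the rest of (1) and (2) follows from the consequences of Lemma 4.2.

For (3) it suffices to consider small $h$, since $X$ and $H$ are bounded. Let $P(x)$ be the quadratic polynomial in $x$ that (4.6) gives for $X(\theta+xh,\Phi)$. Its error on $[0,2]$ is at most $\|h\|^2\varpi(\|h\|)$. Put $\epsilon'=\epsilon+\|h\|^2\varpi(\|h\|)$.

Because $X\ge0$, we have $|P(1)|\le\epsilon'$ and $P(1\pm\beta)\ge-\epsilon'$. Hence
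$$|P'(1)|\le2\epsilon'/\beta+\beta|P''|/2 .$$
Now use $X(\theta,\Phi)=P(0)=P(1)-P'(1)+P''/2$ and $P''=h^\top H(\Phi)h$. ∎

**Proof of Theorem 3.3.** Let cycle $i$ belong to epoch $j$, so that $i$ is of order $j^2$. Since $\hat\theta_j^\top\Phi_i=\hat\pi_j$, Step 2 of the algorithm gives

$$X(\hat\theta_j,\Phi_i)\le Cj^{-4}.\tag{4.8}$$

By Lemma 4.4(1), $X_i\le C(\|\hat\theta_j-\theta\|+j^{-4})$. Theorem 3.2 then gives $\mathbb EX_i\le Ci^{-1/2}$ uniformly on $\Theta$. At a smooth $\theta$, (4.7) with $\beta=1$ gives $\mathbb EX_i\le C_\theta/i$. Assertions (2) and (3) follow from (4.4).

We also have $X_i\to0$ almost surely. The sum of $(y_k-y^*)^2-J^*$ over cycle $i$ has conditional mean $X_i$. The sum of the absolute values has bounded second moment, by Lemma 4.2. By the martingale strong law, the total over the first $N$ cycles is $o(N)$ almost surely. By the Borel–Cantelli lemma, so is any part of cycle $N+1$. Since $T_N\ge N$, assertion (1) follows. ∎

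The efficiency results need an averaging lemma, which is proved in the appendix.

**Lemma 4.5.** Let $\theta$ be nondegenerate and the controller bounded. Suppose that $\mathcal I\subset\mathbb N$ has density one and that $\mathbb EX_{i-m}\to0$ along $\mathcal I$ for each fixed $m\ge0$. Let $\Psi=F$, or let $\Psi=H$ if $\theta$ is smooth. Then there are numbers $\epsilon_L\to0$ such that, for each $L$,

$$\big\|\mathbb E[\Psi(\Phi_i)\mid\mathcal H_{i-L}]-\bar\Psi\big\|\le\epsilon_L+o_P(1)\quad\text{along }\mathcal I.\tag{4.9}$$

Moreover, uniformly for $x$ in bounded sets,

$$\ell_N(\theta+x/\sqrt N)-\ell_N(\theta)=x^\top\zeta_N-\tfrac12x^\top\bar Fx+o_P(1),\qquad\zeta_N\xrightarrow{d}N(0,\bar F),\tag{4.10}$$

and $N^{-1}\sum_{i\le N}F(\Phi_i)\to\bar F$ in $L^1$.

**Proof of Theorem 3.5.** Lemma 4.5 applies with $\mathcal I=\mathbb N$, so $\Delta_j/N_j\to\bar F$. Letting $\theta'\to\theta$ in Lemma 4.3 shows that each block of $d$ cycles has information at least $cI_d$. Hence $\bar F>0$.

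The sequence $\sqrt{N_j}(\hat\theta_j-\theta)$ is tight, and $\theta$ is interior. Thus (4.10) gives
$$\sqrt{N_j}(\hat\theta_j-\theta)=\bar F^{-1}\zeta_{N_j}+o_P(1).$$
This proves asymptotic normality. Theorem 3.2 supplies the uniform integrability needed for the second moments.

Now let $\theta$ be smooth. For cycle $i$ in epoch $j$, put $h=\hat\theta_j-\theta$, and note that $i/N_j\to1$. Combine (4.7), (4.8) and Theorem 3.2, letting $i\to\infty$ and then $\beta\to0$. This gives
$$i\,\mathbb EX_i=\tfrac i2\,\mathbb E\big[h^\top H(\Phi_i)h\big]+o(1).$$

Unless $i$ is among the first $L$ cycles of its epoch, $h$ is $\mathcal H_{i-L}$-measurable. In that case (4.9) gives
$$i\,\mathbb EX_i=\tfrac12\operatorname{tr}(\bar H\bar F^{-1})+O(\epsilon_L)+o(1).$$
The excluded cycles contribute at most $C_\theta L\sum_jj^{-2}<\infty$ to $\sum_i\mathbb EX_i$. Since $L$ is arbitrary, $\sum_{i\le N}\mathbb EX_i=\kappa\log N+o(\log N)$. Now apply (4.4). ∎

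**Proof of Theorem 3.6.** By (4.4),
$$\varrho(\theta):=\limsup_N\frac1{\log N}\sum_{i\le N}\mathbb E_\theta X_i=\limsup_n\frac{R_n(\theta)}{\log n}.$$

*Step 1: reduction to local averages.* Fix positive integers $M$ and $\Gamma$, and put
$$Y_i(\vartheta)=\mathbb E_\vartheta\min\{iX(\vartheta,\Phi_i),\Gamma\}.$$
For large $i$, let $\bar Y_i(\theta)$ be the average of $Y_i(\theta+x/\sqrt i)$ over $\|x\|\le M$. The $Y_i$ are uniformly bounded and translation is continuous in $L^1$. Hence $\int_E(\bar Y_i-Y_i)\,d\theta\to0$ for every measurable $E\subset\Theta$. Fatou's lemma and its reverse, applied on each such $E$, give

$$\liminf_N\frac1{\log N}\sum_{i\le N}\frac{\bar Y_i(\theta)}i\le\limsup_N\frac1{\log N}\sum_{i\le N}\frac{Y_i(\theta)}i\le\varrho(\theta)\tag{4.11}$$

for almost every $\theta$, simultaneously for all $M$ and $\Gamma$.

Fix a smooth nondegenerate interior point $\theta$ at which (4.11) holds. We may assume $\varrho(\theta)<\infty$. Then only $O(\sqrt N\log N)$ indices $i\le N$ have $\mathbb EX_i>i^{-1/2}$. Let $\mathcal I$ consist of those $i$ for which $[i-i^{1/4},i]$ contains no such index. This set satisfies the hypothesis of Lemma 4.5.

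*Step 2: the local posterior.* Draw $x$ uniformly from $\|x\|\le M$, and run the system with parameter $\theta+x/\sqrt i$. Write $\bar{\mathbb E}$ for the resulting expectation and $\Sigma_i$ for the covariance of $x$ given $\mathcal H_i$.

By (4.10) and Le Cam's lemmas [19, Chapter 6], the law of the first $i-1$ records is contiguous to their law under $\theta$. Also, $\bar F^{-1}\zeta_{i-1}-x$ is asymptotically $N(0,\bar F^{-1})$. Up to $o_P(1)$ in total variation, the posterior is $N(\bar F^{-1}\zeta_{i-1},\bar F^{-1})$ restricted to the ball.

The covariance of this restricted law is at most $\bar F^{-1}$, by Lemma A.1. It is close to $\bar F^{-1}$ when the center lies at distance at least $\sqrt M$ inside the ball. The limiting probability of that event tends to one as $M\to\infty$. Therefore

$$\limsup_i\bar{\mathbb E}\|\Sigma_i-\bar F^{-1}\|\le\epsilon_M',\qquad\epsilon_M'\to0.\tag{4.12}$$

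By Lemma 4.2, changing the parameter by $O(i^{-1/2})$ changes the conditional law of $L$ cycles by $O(i^{-1/2})$ in total variation. Together with (4.9) and contiguity, this gives

$$\bar{\mathbb E}H(\Phi_i)\to\bar H\quad\text{along }\mathcal I.\tag{4.13}$$

*Step 3: the cost of one cycle.* Put $\Xi(x)=iX(\theta+x/\sqrt i,\Phi_i)\ge0$. By (4.6), uniformly on $\|x\|\le3M$, this is a quadratic polynomial with Hessian $H(\Phi_i)$, up to $o(1)$. Expand about the posterior mean, where $\Xi\ge0$. The posterior expectation of $\Xi$ is then at least $\frac12\operatorname{tr}(H(\Phi_i)\Sigma_i)-o(1)$.

The same bound holds for $\min\{\Xi,\Gamma\}$ when $\Gamma$ is large in terms of $M$ and $\theta$. Indeed, for $x,x'$ in the ball, $\Xi(2x'-x)\ge0$ implies $\Xi(x)\le2\Xi(x')+C_\theta M^2$. So if $\Xi$ exceeds $\Gamma$ somewhere on the ball, it exceeds $(\Gamma-C_\theta M^2)/2$ everywhere on it. For large $\Gamma$ this is more than the trace term, which is $O(M^2)$.

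By (4.12) and (4.13), $\bar Y_i(\theta)\ge\kappa(\theta)-C_\theta\epsilon_M'-o(1)$ along $\mathcal I$. Insert this in (4.11) and let $M\to\infty$. ∎

**Proof of Proposition 3.7.** We take $\|a\|\le1/(2\sqrt p)$, so the constants below are independent of $a$. Let $\delta=J^*(a)-1$. By (4.2), $0\le\delta\le C_0\|a\|^2$. The excess cost of a policy is
$$X(\pi)=\mathbb E\sum_{k<\tau}(\xi_k^2-\delta)\ge0 .$$

*Step 1: strong convexity.* Let $\mathcal C$ be the convex set of policies satisfying (4.3). Take $\pi\in\mathcal C$ and a bounded function $\gamma$ on prefixes, with values $\gamma_k$ along the cycle. Put $S_k=\sum_{i<k}\gamma_iv_{i+1}$. Differentiating the density of $(y_1,\dots,y_k)$ gives

$$
\frac{d^2}{dx^2}X(\pi+x\gamma)\Big|_{x=0}
=\mathbb E\sum_{k<\tau}\Big[2\gamma_k^2+4\gamma_k\xi_kS_k+(\xi_k^2-\delta)\Big(S_k^2-\sum_{i<k}\gamma_i^2\Big)\Big].
$$

Termwise differentiation is justified by Lemma 4.2. Let $w_k=1+\|\mathbf e_k\|^2$, so that $\xi_k^2+\delta\le C\|a\|^2w_k$. By the Cauchy–Schwarz inequality, the bracket is at least
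$$\gamma_k^2-C\|a\|^2w_k\sum_{i<k}(k-i)^2\gamma_i^2(1+v_{i+1}^2).$$

For small $\|a\|$, induction with Lemma 4.1(3) gives $|\mu_k-y^*|\le1$ for all $k$. Lemma 4.1 and Hölder's inequality then give
$$\mathbb E\big[1_{\{k<\tau\}}w_k(1+v_{i+1}^2)\mid\mathcal G_i\big]\le C\lambda^{k-i}1_{\{i<\tau\}} .$$
Summing over $k>i$, we obtain for $\|a\|\le\alpha_0$

$$\frac{d^2}{dx^2}X(\pi+x\gamma)\Big|_{x=0}\ge\frac12\,\mathbb E\sum_{k<\tau}\gamma_k^2.\tag{4.14}$$

Prefixes of a fixed length $k$ have densities bounded below. Applying (4.14) along a segment, and using $X\ge0$ at its midpoint, we get
$$X(\pi)+X(\pi')\ge c_k\int_{\text{prefixes of length }k}(\pi-\pi')^2\,d\mathfrak m^{\otimes k},\qquad\pi,\pi'\in\mathcal C .$$
Hence all sequences in $\mathcal C$ with $X\to0$ converge in measure to one policy $\pi^*\in\mathcal C$.

*Step 2: other minimizing sequences.* Let $\pi_n$ be uniformly bounded with $X(\pi_n)\to0$. Let $T$ be the first time in the cycle at which tameness fails. Let $\pi_n'\in\mathcal C$ be the policy that switches to the myopic law at $T$.

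Under $\pi_n$, on $\{T<\tau\}$,
$$\mathbb E\Big[\sum_{T<k<\tau}(\xi_k^2-\delta)\,\Big|\,\mathcal F_{T+1}\Big]\ge0 .$$
To see this, absorb the known overshoots into the actions. For the resulting system $\tau$ is a renewal time of finite mean, and every cycle has nonnegative expected excess cost. Optional stopping gives the inequality.

With (4.2), it follows that
$$X(\pi_n)-X(\pi_n')\ge C_0\|a\|^2\,\mathbb P(T<\tau).$$
Since $a\ne0$, we get $X(\pi_n')\to0$ and $\mathbb P(T<\tau)\to0$. The lower bound on densities gives $\pi_n-\pi_n'\to0$ in measure. By Step 1, $\theta$ is nondegenerate.

*Step 3: positivity.* For $\Phi=\Phi[\chi,\pi^*]$, the function $X(\cdot,\Phi)\ge0$ vanishes at $\theta$, so $H(\Phi)\ge0$. Moving $\theta$ in the direction $(0,b)$ perturbs the actions by a function $\gamma$ with $\gamma_0=\pi^*(\emptyset)-\sum_ia_is_{1-i}$. This is nonzero with positive stationary probability, because $a\ne0$ and the preceding $p$ cycles may all have length one. By (4.14), $\bar H\ne0$, so $\kappa>0$. ∎

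## 5. An example

We show that the classical minimum variance law is not the right benchmark, even with exact filtering. Let $p=q=1$ and $l<y^*=0<r$. Under the myopic law, $\xi_0=0$ and $\xi_k=a(e_k-\hat e_k)$.

If this law were optimal, the derivative of $X$ with respect to the first action would vanish:
$$\mathbb E\Big[v_1\sum_{1\le k<\tau}(\xi_k^2-\delta)\Big]=0,\qquad\delta=\frac{\mathbb E\sum_{k<\tau}\xi_k^2}{\mathbb E\tau}.$$
Divide the left side by $a^2$ and let $a\to0$. Lemma 4.2 justifies passing to the limit, in which the outputs are independent standard normal variables. By Wald's identity, the limit equals $\mathbb E[v_1(e_1-\hat e_1)^2]$.

The contribution of $\{v_1>r\}$ is positive and does not depend on $l$. That of $\{v_1<l\}$ tends to zero as $l\to-\infty$. So if $-l$ is large and $a\ne0$ is small, the derivative is nonzero. The myopic law then has average cost strictly above $J^*$, and its regret grows linearly although it knows $\theta$. For almost every such plant, Algorithm 1 has regret asymptotic to $\kappa\log n$, with $\kappa>0$.

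## 6. Concluding remarks

We have shown that the logarithmic regret of self-tuning regulation survives output saturation for almost every stable minimum phase ARX plant. This holds although the regressors are hidden and the input has a dual effect. For nondegenerate plants, the C-R bound is attained in closed loop and determines the best regret constant among bounded controllers.

Several questions remain. We have verified nondegeneracy only for small $\|a\|$; Theorems 3.1–3.3 do not use it. Algorithm 1 maximizes a likelihood and solves a planning problem $O(\sqrt n)$ times, and we make no claim about the complexity of these steps. Binary sensors, colored noise and unstable plants are not covered. In the first two cases the renewal structure is lost, and in the third bounded inputs no longer suffice in general.

## Appendix A. Lemmas and proofs

**Lemma A.1** (Brascamp and Lieb [4, Theorem 5.1]). Let $Y$ have a density proportional to a nondegenerate Gaussian density with covariance $\Sigma$ times a log-concave function. Let $Y_0\sim N(0,\Sigma)$. For every vector $w$ and every $m\ge1$,
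$$\mathbb E|w^\top(Y-\mathbb EY)|^m\le\mathbb E|w^\top Y_0|^m .$$

**Lemma A.2** (Alexandrov; see [5, Section 6.4]). A concave function on an open ball has a second-order Taylor expansion at almost every point.

**Lemma A.3.** Let $\psi(x)=\log\int_0^\infty\exp(-xt-t^2/2)\,dt$. Let $Z,Z'$ range over a compact set of nonconstant affine functions on $\mathbb R$. For every affine function $P$, in the norm of $L^2(l,r)$,
$$\|P\|+\|Z'-Z\|\le C\|P+\psi(Z')-\psi(Z)\| .$$

**Proof.** The function $\psi$ is real analytic. Its second derivative is the variance of $N(-x,1)$ conditioned to be positive. Thus $\psi''(-\infty)=1$ and $\psi''(+\infty)=0$.

Consider the map that sends $Z(s)=\alpha s+\beta$, with $\alpha\ne0$, to the class of $\psi(Z)$ in $L^2(l,r)$ modulo affine functions.

This map is injective. If two classes agree, analyticity gives
$$\alpha^2\psi''(\alpha s+\beta)=\alpha'^2\psi''(\alpha's+\beta')\qquad\text{for all }s\in\mathbb R .$$
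The limits at $\pm\infty$ force $\alpha=\alpha'$. Then $\beta=\beta'$, because $\psi''$ is not periodic.

Its differential is also injective. Otherwise $(\dot\alpha s+\dot\beta)\psi'(\alpha s+\beta)$ would be affine for some $(\dot\alpha,\dot\beta)\ne0$, and $\psi''$ would be rational. A rational function cannot have different finite limits at $\pm\infty$.

An injective $C^1$ immersion satisfies a lower Lipschitz bound on compact sets. This bounds $\|Z'-Z\|$. The bound on $\|P\|$ follows because $\psi$ is locally Lipschitz. ∎

**Proof of Lemma 4.1.** Let $\mathsf T$ be the lower triangular Toeplitz matrix of $A(z)$, of any size. Stability gives $\|\mathsf T\|+\|\mathsf T^{-1}\|\le C$, independently of the size.

Given the observations, the actions are fixed. The nonzero overshoots then have density proportional to $\exp(-\|\mathsf Te+x\|^2/2)$ on an orthant, for some fixed vector $x$. This is a Gaussian density with covariance at most $CI$, multiplied by a log-concave function. Lemma A.1 gives (1).

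If $|\mu_k|\le\Gamma$, then (1) and Chebyshev's inequality show that $|a^\top\mathbf e_k+\nu_k|\le C_\Gamma$ with conditional probability at least $1/2$. Adding the independent Gaussian $v_{k+1}$ gives (2).

For (3), the overshoot $e_i$ vanishes unless $s_i=l$ or $s_i=r$. Each of these events has conditional probability at least $c_\Gamma$. Hence
$$\mathbb E[|e_i|\mid\mathcal G_i]\le c_\Gamma^{-1}\mathbb E[|e_i|\mid\mathcal G_{i-1}]\le C_\Gamma .$$
Given all earlier noises, each later observation has density at most one. By Bayes' formula and (2), conditioning on it multiplies this bound by at most $c_\Gamma^{-1}$. Each component of $\mathbf e_k$ is followed by fewer than $p$ such observations. ∎

**Proof of Lemma 4.2.** Extend the actions by zero after the cycle. By (3.1), $A(z)e_k=v_k+\nu_{k-1}-s_k$ with zero initial values. Hence
$$\sum_{k\le t}e_k^2\le C\Big(t+\sum_{k\le t}v_k^2\Big)\le C't$$
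outside an event of probability $C\lambda^t$. When this inequality holds and $t$ is large, at least $ct$ multiples $k\le t-p$ of $p$ have $\|\mathbf e_k\|\le C''$. At each such time, the next $p$ outputs are all unsaturated with $\mathcal F_k$-conditional probability at least $c$. Any such run ends the cycle. This proves the tail bound.

The bounds on $\mathsf T$ give
$$c\|e\|^2-Ct\le U\le C(\|e\|^2+t).$$
Integrating over the orthant, whose dimension is at most $t$, we find
$$\exp(-Ct)\le\int\exp(-U)\,de\le\int\exp\big(c\|e\|^2/2-U\big)\,de\le\exp(Ct).$$
This gives $|\log f|\le Ct$. It also gives $\mathbb E[\exp(c\|e\|^2/2)\mid\omega]\le\exp(Ct)$, and hence the moment bounds.

Finally, $U$ is quadratic in the parameter, with first and second derivatives $O(t+\|e\|^2)$. The extra factor in $g$ has the same bound. Differentiation under the integral and the moment bounds give the remaining estimates. The argument is unchanged when the actions come from a fixed policy. ∎

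**Proof of Lemma 4.5.** Let $\chi_i$ be the data at the start of cycle $i$, and let $\pi_i=\theta^\top\Phi_i$. Then $\Phi_i=\Phi[\chi_i,\pi_i]$. By nondegeneracy, $\pi_{i-m}\to\pi^*$ in measure, in probability along $\mathcal I$, for each fixed $m$.

Let $\mathsf P$ be the transition operator of $\chi$ under $\pi^*$. For a continuous function $\phi$, the mean of $\phi$ at the next renewal is jointly continuous in $(\chi,\pi)$ on bounded sets. This follows from Lemma 4.2 and dominated convergence. The same continuity holds for $\Psi(\Phi[\chi,\pi])$.

Take $\phi(\chi)=\Psi(\Phi[\chi,\pi^*])$. The $\chi_i$ lie in a compact set, so conditioning backward $L$ times gives
$$\mathbb E[\Psi(\Phi_i)\mid\mathcal H_{i-L}]=\mathsf P^L\phi(\chi_{i-L})+o_P(1).$$
Two copies of the chain driven by the same records approach each other geometrically, because $B$ is stable. Thus $\mathsf P^L\phi\to\bar\Psi$ uniformly on bounded sets. This proves (4.9).

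The differences $F(\Phi_i)-\mathbb E[F(\Phi_i)\mid\mathcal H_{i-L}]$ are bounded, and they are uncorrelated at lags of at least $L$. Together with (4.9), this gives $N^{-1}\sum_{i\le N}F(\Phi_i)\to\bar F$ in $L^1$.

By Lemma 4.2, the cycle scores are martingale differences with conditional covariances $F(\Phi_i)$ and bounded fourth moments. The Hessians of the cycle log-likelihoods have conditional means $-F(\Phi_i)$ and bounded variances. Their third derivatives are $O(\tau^3)$. Taylor's formula and the martingale central limit theorem [10, Corollary 3.1] give (4.10), with $\zeta_N=N^{-1/2}\nabla\ell_N(\theta)$. ∎
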